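\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\alg}{\textsc{DP-EFB}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\epsilon}
\newcommand{\indi}[1]{\llbracket #1\rrbracket}

\title{A Short Analysis of the Locally Private\\ Extensive-Form Bandit Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the extensive-form bandit problem a server directs $T$ users, each of whom plays a game once against an oblivious adversary. Pasteris, Savani and Turocy proved that their efficient algorithm \alg\ is $\ep$-locally differentially private with regret $\tilde{\cO}(\sqrt{A\ln(S)T}/\ep)$, where $A$ and $S$ count the learner's actions and reduced strategies. We give a short, self-contained proof of their theorem, for the same algorithm and with the same constants. One telescoping identity replaces their theory of sub-strategies, and the Laplace noise is integrated exactly instead of being truncated. The proof also shows that retuning two parameters gives regret at most $2\sqrt{10A\ln(S)T}/\ep$, with no logarithm of $T$.
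\end{abstract}

\section{Introduction}

A server wants to learn to play an extensive-form game with perfect recall, but can play only through its users. On each of $T$ trials it hands a reduced strategy to a user, who plays it against unknown opponents and sends back a randomised report. The report must be $\ep$-locally differentially private. Subject to this, the server aims to lose little more than the best fixed reduced strategy would have.

Pasteris, Savani and Turocy \cite{PST} introduced this problem and solved it with the algorithm \alg. Their regret analysis takes thirteen lemmas. It conditions on an event that bounds all the noise, develops a theory of reduced sub-strategies, evaluates the algorithm's normalising constant by induction over them, and bounds that constant by a second-order expansion over pairs of actions.

We prove the same theorem without these steps. Two observations make this possible.
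\begin{itemize}
\item Any function on infosets telescopes over a reduced strategy. Three choices of function show that the initial distribution over reduced strategies is uniform, that the update is exponential weighting, and that the reciprocals of the exploration weights sum to one. The formula for the normalising constant then follows because probabilities sum to one.
\item The normalising constant is the mean of a product over the actions shared by two independently drawn strategies. The noise can be integrated out of this product exactly, so there is no event to condition on and there are no cross terms.
\end{itemize}
In \cite{PST} the factor $\ln(T)$ comes from the bound on the noise. We need no such bound, so a change of parameters removes the factor.

\subsection{Related Work}

The algorithm and Theorem \ref{main} are due to \cite{PST}, whose proof is the only one we know of. We keep its potential, the log-probability of the best reduced strategy. The telescoping in our Lemma \ref{tele} occurs in Lemma 6 of \cite{PST}, for one function and one strategy. Our Lemma \ref{beta} corresponds to Lemmas 10 and 12 there, and our Lemma \ref{hedge} to Lemmas 5, 7, 9 and 14. We prove everything we use. A later work of the same authors \cite{PST2} uses the same exploration weights for non-private switching regret.

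It is known that exponential weights over reduced strategies can be simulated efficiently \cite{FLLK}, and that this is the same as mirror descent with dilated entropy \cite{BJMSY}. The underlying idea of pushing normalisers through a graph appears in \cite{TW}. Implicit exploration comes from \cite{KNVM,Neu}, and balancing exploration by subtree sizes from \cite{FKS,BJMY,Fiegel}. An independent copy of the learner's choice is a standard device for semi-bandits; see \cite{NB}.

The Laplace mechanism is from \cite{DMNS} and local privacy from \cite{KLNRS}. The analyses of private adversarial bandits in \cite{TD,ART} restrict to bounded noise, as \cite{PST} does. Exponential moments of the noise were used for locally private online convex optimisation in \cite{JO}. For tabular contextual bandits, \cite{Richard} obtains a locally private regret bound with no logarithm of the horizon, using a different mechanism.

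\subsection{Notation}

We write $[T]:=\{1,\dots,T\}$, and $\indi{E}$ for the indicator of a statement $E$. Empty sums are $0$ and empty products are $1$.

\section{The Game}

We use the model of \cite{PST}. The learner's view of the game is a finite rooted tree whose nodes are divided into \emph{infosets} $\cN$, \emph{actions} $\cA$ and \emph{leaves} $\cL$. The root $r$ is an infoset. A node $v$ has children $\cC(v)$ and, unless it is the root, a parent $p(v)$. Every infoset has at least two children, all of them actions. Every action $a$ has at least one child, and its children are infosets or leaves. We put $\cC'(a):=\cC(a)\cap\cN$. Each leaf $v$ carries a loss $\lambda(v)\in[0,1]$.

An \emph{environment} $\mu$ selects a child $\mu(a)$ of every action $a$.

\subsection{Reduced Strategies}

A \emph{reduced strategy} $\sigma$ is built by selecting an action $\sigma(r)\in\cC(r)$, then an action $\sigma(v)\in\cC(v)$ at every infoset $v$ that is a child of a selected action, and so on down the tree. Let $\cN(\sigma)$ be the set of infosets at which a selection is made, $\cA(\sigma)$ the set of selected actions, and $\cS$ the set of reduced strategies. Thus $a\in\cA(\sigma)$ exactly when $\sigma$ selects every action on the path from $r$ to $a$, including $a$.

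The \emph{play} of $(\sigma,\mu)$ is the path from $r$ that follows $\sigma$ at infosets and $\mu$ at actions. The loss of the leaf at which it ends is denoted $\Lambda(\sigma,\mu)$.

\section{The Problem and Result}

Fix $\ep\in(0,1)$ and environments $\mu_1,\dots,\mu_T$. The server knows the tree, but not $\lambda$ or the environments. On trial $t$ it sends a random $\sigma_t\in\cS$ to a user. The user sees the actions in the play of $(\sigma_t,\mu_t)$ and the loss $\ell_t:=\Lambda(\sigma_t,\mu_t)$, and returns a random report $d_t$. The protocol is \emph{$\ep$-locally differentially private} if
\[
\mathbb{P}[d_t\in\mathcal{X}\mid\sigma_t=\sigma,\mu_t=\mu]\le e^{\ep}\,\mathbb{P}[d_t\in\mathcal{X}\mid\sigma_t=\sigma,\mu_t=\mu']
\]
for all trials $t$, reduced strategies $\sigma$, environments $\mu,\mu'$ and measurable sets $\mathcal{X}$. Its \emph{regret} is
\[
R:=\E\Bigg[\sum_{t\in[T]}\ell_t\Bigg]-\min_{\sigma\in\cS}\sum_{t\in[T]}\Lambda(\sigma,\mu_t)\,.
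\]
As is implicit in \cite{PST}, real numbers, operations on them and random draws have unit cost, and the tree is supplied with the lists $\cC(v)$ for $v\in\cN$ and $\cC'(a)$ for $a\in\cA$.

\begin{theorem}[Theorem 1 of \cite{PST}]\label{main}
The algorithm \alg\ satisfies $\ep$-local differential privacy, and
\[
R\le 1+2\sqrt{\left(\frac{6\ln(T)}{\ep}+\frac{9(e-2)}{\ep^2}\right)|\cA|\ln(|\cS|)T}\,.
\]
Each trial takes time $\cO\big(\max_{\sigma\in\cS}\sum_{v\in\cN(\sigma)}\ln|\cC(v)|\big)$. The initialisation time and the space used are both $\cO(|\cA|)$.
\end{theorem}

The algorithm has two parameters, $\eta$ and $\gamma$. Our analysis covers a range of their values, and so also gives the following.

\begin{theorem}\label{tuned}
With $\eta:=\ep\sqrt{\ln(|\cS|)/(10|\cA|T)}$ and $\gamma:=4\eta/\ep$, \alg\ keeps the privacy and complexity guarantees of Theorem \ref{main}, and
\[
R\le\frac{2}{\ep}\sqrt{10|\cA|\ln(|\cS|)T}\,.
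\]
\end{theorem}

Appendix \ref{analysis} proves both theorems.

\section{The Algorithm}

This section restates \alg\ from \cite{PST}. In outline, the server samples a reduced strategy from its current policy, receives a noisy loss for each action of that strategy, and reweights those actions.

For $a\in\cA$ and $v\in\cN$ define, from the bottom of the tree upwards,
\[
n(a):=\prod_{u\in\cC'(a)}n(u),\qquad n(v):=\sum_{b\in\cC(v)}n(b),\qquad
m(a):=1+\sum_{u\in\cC'(a)}m(u),\qquad m(v):=\sum_{b\in\cC(v)}m(b)\,.
\]
The function $m$ counts the actions in a subtree, so $m(r)=|\cA|$. The \emph{exploration weights} are defined from the top downwards by
\[
\beta(r):=1,\qquad \beta(a):=m(a)\beta(p(a)),\qquad \beta(v):=\frac{\beta(p(v))}{m(v)}\quad(v\ne r)\,.
\]
The parameters for Theorem \ref{main} are
\begin{equation}\label{params}
\eta:=\sqrt{\frac{\ln n(r)}{c\,m(r)T}}\,,\qquad \gamma:=\frac{6\ln(T)\eta}{\ep}\,,\qquad\text{where}\quad c:=\frac{6\ln(T)}{\ep}+\frac{9(e-2)}{\ep^2}\,.
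\end{equation}

A \emph{policy} is a function $\pi:\cA\to[0,1]$ that sums to $1$ on $\cC(v)$ for each infoset $v$. To \emph{sample} from $\pi$, build a reduced strategy from the root downwards, drawing each selection independently according to $\pi$. The server starts with $\pi_1(a):=n(a)/n(p(a))$.

On trial $t$ the server samples $\sigma_t$ from $\pi_t$. Let $z_t$ be the last action in the play of $(\sigma_t,\mu_t)$. The user reports
\[
d_t(a):=\indi{a=z_t}\ell_t+\phi_t(a)\qquad\text{for all }a\in\cA(\sigma_t),
\]
where the $\phi_t(a)$ are fresh independent draws from the Laplace density $Q(y):=(\ep/4)e^{-\ep|y|/2}$. The server then calls $\textsc{Update}_t(r,1)$. Writing $b:=\sigma_t(v)$, the call $\textsc{Update}_t(v,x)$ does the following.
\begin{enumerate}
\item For every $u\in\cC'(b)$, obtain $\psi_t(u)$ by calling $\textsc{Update}_t(u,\pi_t(b)x)$.
\item Compute
\[
\omega_t(v):=\exp\left(\frac{-\eta d_t(b)}{\pi_t(b)x+\gamma\beta(b)}\right)\prod_{u\in\cC'(b)}\psi_t(u)\,,\qquad
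\psi_t(v):=1-\pi_t(b)+\omega_t(v)\pi_t(b)\,.
\]
\item Put $\pi_{t+1}(b):=\omega_t(v)\pi_t(b)/\psi_t(v)$, and $\pi_{t+1}(a):=\pi_t(a)/\psi_t(v)$ for the other $a\in\cC(v)$.
\item Return $\psi_t(v)$.
\end{enumerate}
At infosets outside $\cN(\sigma_t)$ the policy does not change. Step 3 multiplies one probability by a positive number and renormalises, so every $\pi_t$ is a strictly positive policy.

\section{Proof Sketch}

Privacy and complexity are routine, so we outline only the regret bound. Let $P_t$ be the distribution of $\sigma_t$ given $\pi_t$. Let $q_t(a)$ be the probability under $P_t$ that $a$ is selected, and put $s_t(a):=\eta/(q_t(a)+\gamma\beta(a))$.

Every infoset of a reduced strategy has exactly one selected action just below it and, except for the root, exactly one just above it. So any function on infosets telescopes to its value at the root. For the functions $\ln n$ and $\ln\psi_t$, this says that $P_1$ is uniform and that
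\[
P_{t+1}(\sigma)=\frac{P_t(\sigma)}{\psi_t(r)}\prod_{a\in\cA(\sigma)\cap\cA(\sigma_t)}e^{-s_t(a)d_t(a)}\,.
\]
The usual argument for exponential weights then reduces the theorem to a bound on the mean of $\psi_t(r)$.

Now $\psi_t(r)$ is the average of the product above over $\sigma\sim P_t$. Telescoping $1/\beta$ shows that the $s_t(a)$ in the product sum to at most $\eta/\gamma$. If $\gamma\ge4\eta/\ep$, this lets us integrate out the noise and bound the result by $1$ plus a sum over the actions common to $\sigma$ and $\sigma_t$. The noise contributes a multiple of $s_t(a)^2/\ep^2$ for each such action. An action is common with probability $q_t(a)^2$, and $q_t(a)^2s_t(a)^2\le\eta^2$. The noise therefore costs $\cO(\eta^2|\cA|/\ep^2)$ per trial.

\appendix

\section{Analysis}\label{analysis}

Throughout, $\eta>0$ and $\gamma\ge0$ are arbitrary unless stated otherwise.

\begin{lemma}\label{priv}
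The reports of \alg\ satisfy $\ep$-local differential privacy.
\end{lemma}

\begin{proof}
This is the Laplace mechanism \cite{DMNS}. Given $\sigma_t$ and $\mu_t$, the report has density $y\mapsto\prod_{a\in\cA(\sigma_t)}Q(y(a)-h(a))$, where $h(a):=\indi{a=z_t}\ell_t$ satisfies $\|h\|_1\le1$. Changing the environment replaces $h$ by some $h'$ with $\|h'\|_1\le1$. This changes the density by a factor of at most $\exp(\ep\|h-h'\|_1/2)\le e^\ep$.
\end{proof}

\begin{lemma}\label{time}
\alg\ can be implemented within the time and space bounds of Theorem \ref{main}.
\end{lemma}

\begin{proof}
We use segment trees, as in \cite{PST,SI}. At each infoset $v$, store weights proportional to the policy on $\cC(v)$ at the leaves of a balanced binary tree, and store subtree sums at its internal nodes. Since $|\cN|\le|\cA|$, computing $n,m,\beta$ and building these trees takes $\cO(|\cA|)$ time and space.

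A probability is one weight divided by the total. A selection is drawn by one descent of the binary tree. Step 3 of the update is carried out by multiplying one weight by $\omega_t(v)$ and refreshing the sums above it. Each of these operations costs $\cO(\ln|\cC(v)|)$, and is needed only at $v\in\cN(\sigma_t)$. All other work, including the user's and the communication, is $\cO(|\cN(\sigma_t)|)$. This is absorbed because $|\cC(v)|\ge2$.
\end{proof}

It remains to bound the regret. For a policy $\pi$, let $P_\pi(\sigma):=\prod_{a\in\cA(\sigma)}\pi(a)$, and let $q_\pi(a)$ be the product of $\pi$ over the actions on the path from $r$ to $a$, including $a$. A sample from $\pi$ equals $\sigma$ with probability $P_\pi(\sigma)$, and selects $a$ with probability $q_\pi(a)$. We abbreviate $P_{\pi_t}$ and $q_{\pi_t}$ to $P_t$ and $q_t$.

Call an action $a$ \emph{final} on trial $t$ if $\mu_t(a)$ is a leaf and $\mu_t$ follows the path from $r$ to $a$ at every earlier action on that path. Put $\lambda_t(a):=\lambda(\mu_t(a))$ if $a$ is final, and $\lambda_t(a):=0$ otherwise. The function $\lambda_t$ is not random. A reduced strategy $\sigma$ follows the path to each $a\in\cA(\sigma)$ at every infoset on that path. So exactly one action of $\cA(\sigma)$ is final, namely the last action in the play of $(\sigma,\mu_t)$. Hence
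\begin{equation}\label{linear}
\Lambda(\sigma,\mu_t)=\sum_{a\in\cA(\sigma)}\lambda_t(a)\,,\qquad
d_t(a)=\lambda_t(a)+\phi_t(a)\quad\text{for }a\in\cA(\sigma_t)\,.
\end{equation}
Averaging the first equation over $\sigma\sim P_\pi$ gives
\begin{equation}\label{average}
\sum_{a\in\cA}q_\pi(a)\lambda_t(a)=\sum_{\sigma\in\cS}P_\pi(\sigma)\Lambda(\sigma,\mu_t)\le1\,.
\end{equation}

For $f:\cN\to\mathbb{R}$ and $a\in\cA$ define
\[
\partial f(a):=f(p(a))-\sum_{v\in\cC'(a)}f(v)\,.
\]

\begin{lemma}\label{tele}
For every $f:\cN\to\mathbb{R}$ and $\sigma\in\cS$ we have $\sum_{a\in\cA(\sigma)}\partial f(a)=f(r)$.
\end{lemma}

\begin{proof}
As $a$ ranges over $\cA(\sigma)$, the parents $p(a)$ list $\cN(\sigma)$ once, and the sets $\cC'(a)$ list $\cN(\sigma)\setminus\{r\}$ once.
\end{proof}

\begin{lemma}\label{beta}
For every $\sigma\in\cS$ and $t\in[T]$ we have
\[
\sum_{a\in\cA(\sigma)}\frac{1}{\beta(a)}=1\,,\qquad \sum_{a\in\cA}\beta(a)\lambda_t(a)\le|\cA|\,.
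\]
\end{lemma}

\begin{proof}
The first claim is Lemma \ref{tele} for $f=1/\beta$, because
\[
\partial f(a)=\frac{m(a)}{\beta(a)}-\sum_{v\in\cC'(a)}\frac{m(v)}{\beta(a)}=\frac1{\beta(a)}\,.
\]
For the second, consider the policy $\pi(a):=m(a)/m(p(a))$. By definition $\beta(a)=m(r)\pi(a)$ if $p(a)=r$, and $\beta(a)=\beta(p(p(a)))\pi(a)$ otherwise. So $\beta(a)=|\cA|q_\pi(a)$ for every action $a$, and \eqref{average} applies.
\end{proof}

For $a\in\cA$ and $\sigma\in\cS$ define
\[
s_t(a):=\frac{\eta}{q_t(a)+\gamma\beta(a)}\,,\qquad
\vartheta_t(a):=\begin{cases}s_t(a)d_t(a)&\text{if }a\in\cA(\sigma_t),\\0&\text{otherwise,}\end{cases}\qquad
\vartheta_t(\sigma):=\sum_{a\in\cA(\sigma)}\vartheta_t(a)\,.
\]

\begin{lemma}\label{hedge}
We have $n(r)=|\cS|$ and, for every $\sigma\in\cS$ and $t\in[T]$,
\[
P_1(\sigma)=\frac1{|\cS|}\,,\qquad P_{t+1}(\sigma)=\frac{P_t(\sigma)e^{-\vartheta_t(\sigma)}}{\psi_t(r)}\,.
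\]
\end{lemma}

\begin{proof}
For $f=\ln n$ we have $\partial f(a)=\ln n(p(a))-\ln n(a)=-\ln\pi_1(a)$. Lemma \ref{tele} gives $P_1(\sigma)=1/n(r)$ for all $\sigma$, and summing over $\sigma$ gives $n(r)=|\cS|$.

Next put $\psi_t(v):=1$ for $v\notin\cN(\sigma_t)$. Then every action $a$ satisfies
\[
\frac{\pi_{t+1}(a)}{\pi_t(a)}=\frac{e^{-\vartheta_t(a)}\prod_{v\in\cC'(a)}\psi_t(v)}{\psi_t(p(a))}\,.
\]
Indeed, in $\textsc{Update}_t(v,x)$ the argument $x$ is the product of $\pi_t$ over the actions above $v$, so $\pi_t(b)x=q_t(b)$. For $a\in\cA(\sigma_t)$ the numerator on the right is therefore $\omega_t(p(a))$. For $a\notin\cA(\sigma_t)$ no child of $a$ lies in $\cN(\sigma_t)$, so the numerator is $1$. In both cases the equation is the update rule.

The logarithm of the right-hand side is $-\vartheta_t(a)-\partial(\ln\psi_t)(a)$. Sum this over $a\in\cA(\sigma)$ and apply Lemma \ref{tele}.
\end{proof}

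\begin{lemma}\label{moment}
If $\gamma\ge4\eta/\ep$ then, for every $t\in[T]$,
\[
\E[\psi_t(r)]\le1-\eta\,\E[\ell_t]+\left(\eta\gamma+\frac{6\eta^2}{\ep^2}\right)|\cA|\,.
\]
\end{lemma}

\begin{proof}
We condition on $\pi_t$ throughout, and write $q$ and $s$ for $q_t$ and $s_t$. Draw $\sigma\sim P_t$ independently of $\sigma_t$ and $\phi_t$, and let $\cB:=\cA(\sigma)\cap\cA(\sigma_t)$. Since $P_{t+1}$ sums to $1$, Lemma \ref{hedge} and \eqref{linear} give
\[
\E[\psi_t(r)]=\E\big[e^{-\vartheta_t(\sigma)}\big]=\E\Bigg[e^{-X}\prod_{a\in\cB}e^{-s(a)\phi_t(a)}\Bigg],
\qquad\text{where}\quad X:=\sum_{a\in\cB}s(a)\lambda_t(a)\ge0\,.
\]
Put $Y:=(4/\ep^2)\sum_{a\in\cB}s(a)^2$. By Lemma \ref{beta},
\[
\sum_{a\in\cB}s(a)\le\frac\eta\gamma\sum_{a\in\cA(\sigma)}\frac1{\beta(a)}\le\frac\ep4\,,
\]
so $Y\le1/4$. At most one action of $\cB$ is final, so $X^2\le\sum_{a\in\cB}s(a)^2\le Y/4$.

For $|\theta|<\ep/2$ we have $\int e^{-\theta y}Q(y)\,dy=(1-4\theta^2/\ep^2)^{-1}$. Integrating out the independent noise variables therefore gives
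\begin{align*}
\E\big[e^{-\vartheta_t(\sigma)}\,\big|\,\sigma,\sigma_t\big]
&=e^{-X}\prod_{a\in\cB}\frac1{1-4s(a)^2/\ep^2}
\le\frac{e^{-X}}{1-Y}
\le e^{-X}+\frac43Y\\
&\le1-X+\frac{X^2}2+\frac43Y
\le1-X+\frac32Y\,.
\end{align*}
The first inequality uses $\prod_i(1-y_i)\ge1-\sum_iy_i$ for $y_i\in[0,1]$. The second uses $e^{-X}\le1$ and $Y\le1/4$.

Each action $a$ lies in $\cB$ with probability $q(a)^2$. From $q(a)s(a)\le\eta$ we get
\[
\E[Y]=\frac4{\ep^2}\sum_{a\in\cA}q(a)^2s(a)^2\le\frac{4\eta^2}{\ep^2}|\cA|\,.
\]
From $q^2\ge(q-\gamma\beta)(q+\gamma\beta)$, together with \eqref{average} and Lemma \ref{beta}, we get
\[
\E[X]=\sum_{a\in\cA}q(a)^2s(a)\lambda_t(a)\ge\eta\sum_{a\in\cA}\big(q(a)-\gamma\beta(a)\big)\lambda_t(a)\ge\eta\,\E[\ell_t]-\eta\gamma|\cA|\,.
\]
Substitute these two bounds into $1-\E[X]+\frac32\E[Y]$ and average over $\pi_t$.
\end{proof}

\begin{lemma}\label{final}
If $\gamma\ge4\eta/\ep$ then
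\[
R\le\frac{\ln|\cS|}{\eta}+\left(\gamma+\frac{6\eta}{\ep^2}\right)|\cA|T\,.
\]
\end{lemma}

\begin{proof}
Fix any $\sigma\in\cS$. Using $1-y\le-\ln y$, Lemma \ref{hedge} and $P_{T+1}(\sigma)\le1$, we have
\[
\sum_{t\in[T]}\big(1-\psi_t(r)\big)\le-\sum_{t\in[T]}\ln\psi_t(r)
=\ln\frac{P_{T+1}(\sigma)}{P_1(\sigma)}+\sum_{t\in[T]}\vartheta_t(\sigma)
\le\ln|\cS|+\sum_{t\in[T]}\vartheta_t(\sigma)\,.
\]
The two ends are integrable, by Lemma \ref{moment} and because $s_t(a)\le\eta/(\gamma\beta(a))$. The noise has mean zero, so \eqref{linear} gives
\[
\E[\vartheta_t(\sigma)\mid\pi_t]=\sum_{a\in\cA(\sigma)}q_t(a)s_t(a)\lambda_t(a)\le\eta\Lambda(\sigma,\mu_t)\,.
\]
Taking expectations and applying Lemma \ref{moment} yields
\[
\eta\sum_{t\in[T]}\E[\ell_t]-\left(\eta\gamma+\frac{6\eta^2}{\ep^2}\right)|\cA|T\le\ln|\cS|+\eta\sum_{t\in[T]}\Lambda(\sigma,\mu_t)\,.
\]
Divide by $\eta$ and take $\sigma$ to be a best reduced strategy.
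\end{proof}

\begin{proof}[Proof of Theorems \ref{main} and \ref{tuned}]
Lemmas \ref{priv} and \ref{time} give privacy and complexity in both theorems.

For the regret in Theorem \ref{main}, the case $T=1$ holds because $R\le1$. For $T\ge2$ we have $6\ln(T)>4$, so the parameters \eqref{params} satisfy $\gamma\ge4\eta/\ep$. Since $6<9(e-2)$, they also satisfy $\gamma+6\eta/\ep^2\le c\eta$. As $m(r)=|\cA|$ and $n(r)=|\cS|$, Lemma \ref{final} gives
\[
R\le\frac{\ln|\cS|}\eta+c\eta|\cA|T=2\sqrt{c\,|\cA|\ln(|\cS|)T}\,.
\]
For Theorem \ref{tuned} we have $\gamma=4\eta/\ep$ and $\gamma+6\eta/\ep^2\le10\eta/\ep^2$. The same calculation then applies with $10/\ep^2$ in place of $c$.
\end{proof}

\end{document}
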